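# A short proof for the 3-flip neighborhood search of the set covering problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yagiura, Kishida and Ibaraki studied local search for the set covering problem with positive penalty weights on uncovered elements. They gave necessary conditions for a flip of two or three variables to improve a solution that no smaller flip improves. They deduced that, with suitable tables in memory, such a triple can be found or ruled out in $O(n'tl\min\{n,tl\})$ time. Here $n$ is the number of subsets, $n'$ the number of selected subsets, $t$ the largest size of a subset, and $l$ the largest number of subsets containing one element. Their proof expands the objective function separately for seven patterns of additions and deletions. We obtain all of their conditions and neighborhood search time bounds from one lemma, which compares the effect of flipping a variable first with the effect of flipping it last.

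*Keywords:* Set covering problem; Local search; Large neighborhood; Minimal improving move

## 1. Introduction

### 1.1. Problem definition and earlier work

An instance of the set covering problem (SCP) consists of a ground set $M=\{1,\dots,m\}$ and subsets $S_j\subseteq M$ with costs $c_j>0$, for $j\in N=\{1,\dots,n\}$. The task is to cover $M$ as cheaply as possible. Following Yagiura, Kishida and Ibaraki [7], we regard every $X\subseteq N$ as a solution and charge a penalty $p_i>0$ for each uncovered element $i$. Writing $p(I)=\sum_{i\in I}p_i$, the objective is

$$
pcost(X)=\sum_{j\in X}c_j+p\Bigl(M\setminus\bigcup_{j\in X}S_j\Bigr).
$$

*Flipping* $J\subseteq N$ replaces $X$ with the symmetric difference $X\triangle J$. The set $J$ is *improving* for $X$ if $pcost(X\triangle J)<pcost(X)$. We call $X$ *$r$-optimal* if it has no improving set of size at most $r$.

The main theoretical result of [7] is that 3-optimality can be tested exactly by examining a restricted family of flips. It consists of Lemmas 1–4 and the time bounds in Section 3.2 of that paper. The lemmas are proved by computing the change in $pcost$ for each of the seven ways in which two or three indices can be divided into additions and deletions.

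Among related studies, Yagiura and Ibaraki [6] used 2- and 3-flip neighborhoods for MAX SAT, and Gao et al. [2] added random flat moves to the algorithm of [7]. Umetani [4] and Umetani et al. [5] extended the conditions for pairs to more general constraints, again through explicit formulas for the change in the objective. Chicano et al. [1] restricted the search for pseudo-Boolean functions to connected sets of interacting variables. Connectivity shows that the flipped subsets overlap, but does not give the conditions of [7] on elements covered exactly once. We know of no other proof of the conditions for triples.

### 1.2. General idea of the proof

Take an inclusion-minimal improving set with at least two members, and let $j$ be one of them. Flipping $j$ does not help when it is done first, but it helps when it is done last. The other flips must therefore have changed the set of elements for which $S_j$ is needed. Any element that changes in the right direction supplies the condition we want, so the joint effect of several flips never has to be expanded.

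Removing one member from a minimal move is a familiar device; see, for example, the proof of Lemma 3.4 in Komusiewicz and Morawietz [3] for vertex cover. The theorem, the stored tables and the search by temporary flips are due to [7], and the values $g_j$ of Section 3 are also stored in [5]. Our contribution is Lemma 1 and the derivation of the theorem from it. No result of the cited papers is used in the proofs.

### 1.3. Statement of the theorem

For $X\subseteq N$ and any $j\in N$, let

$$
R_j(X)=S_j\setminus\bigcup_{k\in X\setminus\{j\}}S_k .
$$

If $j\in X$, this is the set of elements covered by $j$ alone. Two indices $d\in X$ and $a\notin X$ are *linked* (to each other) if $R_d(X)\cap S_a\neq\emptyset$. We also put

$$
N_i=\{j\in N\mid i\in S_j\},\qquad n'=|X|,\qquad t=\max_{j}|S_j|,\qquad l=\max_{i}|N_i|,
$$

and assume $t,l\ge1$. Arithmetic operations take unit time, and a time bound with the factor $n'$ is read as $O(1)$ when $n'=0$.

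**Theorem 1** (Yagiura, Kishida and Ibaraki [7]). *Let $X\subseteq N$.*

**(a)** *If $X$ is 1-optimal, every improving set contains an index in $X$ and an index outside $X$.*

**(b)** *Let $d\in X$ and $a\notin X$. If $\{d,a\}$ is improving but neither $\{d\}$ nor $\{a\}$ is, then $d$ and $a$ are linked.*

**(c)** *If $X$ is 2-optimal, every improving set of size three has one of the following forms:*

1. *$\{d,d',a\}$, where $d,d'\in X$, $a\notin X$, and $a$ is linked to both $d$ and $d'$;*
2. *$\{d,a,a'\}$, where $d\in X$, $a,a'\notin X$, and both $S_a\setminus S_{a'}$ and $S_{a'}\setminus S_a$ meet $R_d(X)$.*

**(d)** *There are tables, initialized in $O(m+nt)$ time for given $X$ and $p$, with the following property. If $r\in\{1,2,3\}$ and $X$ is $(r-1)$-optimal, one can either flip an improving set of size $r$ and update the tables, or conclude that $X$ is $r$-optimal, in time*

$$
O(n+tl)\ \ (r=1),\qquad O(n'tl)\ \ (r=2),\qquad O(n'tl\min\{n,tl\})\ \ (r=3).
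$$

Part (a) contains Lemmas 1 and 3 of [7], which are its cases of size two and three. Parts (b) and (c) are Lemmas 2 and 4 there, and (d) gives the one-round times. We prove (a)–(c) in Section 2 and (d) in Section 3.

## 2. Conditions on improving sets

In this section we state the lemma and deduce the conditions from it. Adding $j$ to $X\setminus\{j\}$ costs $c_j$ and newly covers exactly $R_j(X)$. Hence, for every $X$ and $j$,

$$
pcost(X\cup\{j\})-pcost(X\setminus\{j\})=c_j-p(R_j(X)). \tag{1}
$$

An improving set is *minimal* if none of its proper subsets is improving.

**Lemma 1.** *Let $J$ be a minimal improving set for $X$ with $|J|\ge2$. Put $Y=X\triangle J$, $D=J\cap X$ and $A=J\setminus X$.*

(i) *For every $j\in D$, the set $R_j(X)$ meets $S_k$ for some $k\in A$.*

(ii) *For every $j\in A$, the set $R_j(Y)$ meets $S_k$ for some $k\in D$.*

**Proof.** See Appendix A. □

We now prove the first three parts of Theorem 1.

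For (a), take a minimal improving subset of the given set. It has at least two members because $X$ is 1-optimal. Lemma 1, applied to any member, gives another member on the opposite side of $X$.

For (b), the set $\{d,a\}$ is minimal, so the claim is Lemma 1(i).

For (c), the triple is minimal, and both $D$ and $A$ are nonempty by (a). If $A=\{a\}$, Lemma 1(i) gives form 1. Otherwise $D=\{d\}$ and $A=\{a,a'\}$, and Lemma 1(ii) gives an element $i\in R_a(Y)\cap S_d$. No member of $Y=(X\setminus\{d\})\cup\{a,a'\}$ other than $a$ covers $i$. Thus $i\in R_d(X)$ and $i\in S_a\setminus S_{a'}$. Exchanging $a$ and $a'$ gives the other half of form 2. □

## 3. Implementation of the neighborhood search

In this section we prove part (d). One update rule serves for additions and deletions, and one search procedure serves for pairs and triples.

### 3.1. Stored values and their update

We store the lists $S_j$ and $N_i$, a doubly linked list of $X$, the indicator $x_j\in\{0,1\}$ of $j\in X$, and the values

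$$
F=pcost(X),\qquad \theta_i=|N_i\cap X|,\qquad g_j=p(R_j(X)).
$$

For $i\in S_j$, the number $\theta_i-x_j$ counts the members of $X\setminus\{j\}$ that cover $i$. Therefore

$$
g_j=\sum_{i\in S_j:\ \theta_i=x_j}p_i . \tag{2}
$$

All these data can be computed directly in $O(m+nt)$ time. By (1), any single flip is then evaluated in $O(1)$ time as

$$
pcost(X\triangle\{j\})=F+(1-2x_j)(c_j-g_j). \tag{3}
$$

Fig. 1 shows how a flip is carried out.

> **Algorithm FLIP($k$)**
>
> **Step 1** Let $F:=F+(1-2x_k)(c_k-g_k)$.
>
> **Step 2** For all $i\in S_k$ and $j\in N_i$ with $\theta_i=x_j$, let $g_j:=g_j-p_i$.
>
> **Step 3** Let $\theta_i:=\theta_i+1-2x_k$ for all $i\in S_k$. Then let $x_k:=1-x_k$ and update the list of $X$.
>
> **Step 4** For all $i\in S_k$ and $j\in N_i$ with $\theta_i=x_j$, let $g_j:=g_j+p_i$.

Fig. 1. Algorithm to flip one index.

Only terms of (2) with $i\in S_k$ can be affected by the flip. Step 2 removes these terms and Step 4 inserts their new versions, so the tables remain correct. The time is $O(tl)$.

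### 3.2. Searching the 1-flip neighborhood

We evaluate (3) for every $j\in N$ and call FLIP($j$) for one improving index, if there is one. This takes $O(n+tl)$ time.

### 3.3. Searching the 2- and 3-flip neighborhoods

Let $C_j$ be the set of indices linked to $j$. It consists of the indices $k$ with $x_k\ne x_j$ that lie in $N_i$ for some $i\in S_j$ with $\theta_i=1$. Hence $|C_j|\le\min\{n,tl\}$, and $C_j$ can be listed in $O(tl)$ time. Repetitions are avoided by marking the listed indices and erasing the marks afterwards.

The *starting sets* for $r=2$ are the sets $\{d\}$ with $d\in X$. For $r=3$ they are the sets $\{d,a\}$ with $d\in X$ and $a\in C_d$. The algorithm in Fig. 2 tries to complete each starting set with one more index.

> **Algorithm SEARCH($r$)**
>
> **Input:** $r\in\{2,3\}$ and the tables of an $(r-1)$-optimal solution $X$.
>
> **Step 1** Let $F_0:=F$, and list the starting sets.
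>
> **Step 2** If the list is empty, report that $X$ is $r$-optimal and exit. Otherwise remove a set $K$ from it and compute $C:=\bigl(\bigcup_{k\in K}C_k\bigr)\setminus K$.
>
> **Step 3** Call FLIP($k$) for each $k\in K$.
>
> **Step 4** If $F+(1-2x_j)(c_j-g_j)<F_0$ for some $j\in C$, call FLIP($j$) for one such $j$, output $K\cup\{j\}$ and exit.
>
> **Step 5** Undo Step 3 by calling FLIP($k$) for each $k\in K$, and return to Step 2.

Fig. 2. Algorithm to find an improving pair or triple.

By (3), Step 4 tests exactly whether $K\cup\{j\}$ is improving for the input solution. By (a) and (b), the two members of an improving pair are linked. By (c), an improving triple has a member that is linked to both of the others. In either case the set is $K\cup\{j\}$ for some starting set $K$ and some $j$ in the corresponding set $C$. Thus the algorithm finds an improving set of size $r$ whenever one exists.

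Step 1 takes $O(n'tl)$ time. Since $|K|\le2$ and $|C|\le2tl$, each pass through Steps 2–5 takes $O(tl)$ time. There are $n'$ starting sets for $r=2$ and at most $n'\min\{n,tl\}$ for $r=3$. This gives the two remaining bounds and completes the proof of Theorem 1. □

**Remark.** The pairs and triples tested here are those of algorithms 2-FLIP and 3-FLIP in [7]. The proof allows any order of the starting sets and any choice of an improving $j$ in Step 4. In particular, $j$ may be chosen by smallest Lagrangian cost or by largest improvement, as in [7].

## 4. Conclusion

We reproved the candidate conditions and the search time bounds of [7] with no additional assumptions. The seven expansions of the objective function are replaced by Lemma 1, which uses only the single-flip formula (1). The lemma holds for minimal improving sets of every size at least two, so it also gives necessary conditions for larger neighborhoods.

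## Appendix A. Proof of Lemma 1

Let $j\in J$. Both $\{j\}$ and $J\setminus\{j\}$ are proper subsets of $J$, so neither is improving for $X$. Since $Y\triangle\{j\}=X\triangle(J\setminus\{j\})$, we have

$$
pcost(X\triangle\{j\})\ge pcost(X),\qquad pcost(Y\triangle\{j\})\ge pcost(X)>pcost(Y).
$$

If $j\in D=X\setminus Y$, then by (1) these inequalities give

$$
p(R_j(X))\ \ge\ c_j\ >\ p(R_j(Y)).
$$

As the weights are positive, some element $i$ lies in $R_j(X)$ but not in $R_j(Y)$. Because $i\in S_j\setminus R_j(Y)$, some $k\in Y\setminus\{j\}$ covers $i$. Because $i\in R_j(X)$, this $k$ is not in $X$. Hence $k\in A$, which proves (i).

If $j\in A=Y\setminus X$, the same inequalities give $p(R_j(Y))>c_j\ge p(R_j(X))$. The preceding argument with $X$ and $Y$ exchanged proves (ii). □

## References

[1] F. Chicano, D. Whitley, A.M. Sutton, Efficient identification of improving moves in a ball for pseudo-Boolean problems, in: Proceedings of GECCO 2014, ACM, 2014, pp. 437–444.

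[2] C. Gao, T. Weise, J. Li, Improve the 3-flip neighborhood local search by random flat move for the set covering problem, in: Advances in Swarm Intelligence, Springer, 2014.

[3] C. Komusiewicz, N. Morawietz, Parameterized local search for vertex cover: When only the search radius is crucial, arXiv:2605.07941, 2026.

[4] S. Umetani, Exploiting variable associations to configure efficient local search algorithms in large-scale binary integer programs, arXiv:1604.08448, 2016.

[5] S. Umetani, M. Arakawa, M. Yagiura, Relaxation heuristics for the set multicover problem with generalized upper bound constraints, arXiv:1705.04970, 2017.

[6] M. Yagiura, T. Ibaraki, Efficient 2 and 3-flip neighborhood search algorithms for the MAX SAT: Experimental evaluation, Journal of Heuristics 7 (2001) 423–442.

[7] M. Yagiura, M. Kishida, T. Ibaraki, A 3-flip neighborhood local search for the set covering problem, European Journal of Operational Research 172 (2006) 472–499.
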